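# Learning Randomly Supported Distributions from Incomplete Data: Identifiability and Sample Complexity at Constant Missing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model trained on masked samples can only be fitted to the marginals of the data on the observed coordinates. Li, Jiang and Marlin (2019) pointed out that non-negativity may still determine a sparse data distribution. We find how sparse it must be, and how many samples are needed, when the support is a uniformly random set of $s$ strings of length $n$ over a fixed alphabet of size $q$. Suppose that the masks include every set of $\lfloor\rho n\rfloor$ coordinates and no larger set, where $0<\rho<1-1/q$, and let $D$ be the rank of the masking operator. We prove that unique recovery has a sharp threshold at $s=D/(2\ln(q^n/D))$. This is exponentially beyond the point at which individual samples can be completed correctly. For the uniform distribution on the support, with recorded masks that are independent of the data, we also determine the exact exponential rate of the sample complexity, both for uniform masks of fixed size and for independent dropout.

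## 1 Introduction

Generative models can be trained without a single complete example. AmbientGAN (Bora et al., 2018) and MisGAN (Li et al., 2019) mask the generated samples and compare them with the incomplete training data. MisGAN produces plausible images even when 90% of the pixels are missing.

It is not clear why the answer should be unique. Over a finite alphabet, Li et al. reduce learning to a linear system with a non-negativity constraint, and the system is underdetermined when complete examples never occur. They suggest that sparsity of the data distribution restores uniqueness, and refer to a general sufficient condition of Bruckstein et al. (2008). They do not quantify the sparsity needed at a given missing rate.

The worst case is understood. If every set of $r$ coordinates is observed, all distributions with fewer than $2^r$ support points are determined, and this bound is optimal (Kahle, 2010). A second benchmark is $q^r$: with many more support points than this, $r$ coordinates cannot single out a sample.

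Our main contribution is to locate the limit for typical supports when $r$ is a constant fraction of $n$, below $(1-1/q)n$. We determine it up to a factor $1+o(1)$, and it is exponentially larger than both benchmarks. For uniform weights and recorded masks, we then compute the exponent of the sample complexity. At every exponential growth rate of $s$ below the threshold, $s^{2+o(1)}$ samples suffice.

The threshold has the form that Donoho and Tanner (2009) found for Gaussian measurement matrices. Universality results for structured matrices include Dudeja et al. (2022), who use random signs and strong incoherence, and the recent preprint arXiv:2612.44452 on basis pursuit. The masking operator is deterministic and exponentially undersampled. Its neighboring columns have constant correlation, and a probability vector has no signs to randomize. Luh (2026) studies linear independence of random Boolean tensor powers and unique positive decompositions at second order. The first approximation in our proof resembles the energy of a dense associative memory (Krotov and Hopfield, 2016), but we need the stored points to be exactly the global optima.

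The finite-sample question is an average-case form of lossy population recovery. For binary data with 90% of the entries dropped, the optimal dimension-free guarantee for estimating all probabilities to accuracy of order $1/s$ uses about $s^{18}$ samples (Polyanskiy et al., 2017; see also De et al., 2017).

## 2 A sparse model for incomplete data

Let $\mathcal I=\mathbb Z_q^n$ and $N=q^n$, with $q\ge2$ fixed and $n\to\infty$. A mask $m\subseteq[n]$ lists the observed coordinates. Except in Corollary 1, it is drawn from a distribution $\pi$ independently of the data (MCAR). Filling the missing entries with a constant turns a distribution $p$ on $\mathcal I$ into a distribution $Tp$. Learning the true distribution $p^*$ then amounts to solving

$$Tp=Tp^*,\qquad p\ge0. \tag{1}$$

By Theorem 2 of Li et al. (2019), $Tp=Tp^*$ if and only if $p$ and $p^*$ have the same marginal on every mask of positive probability. The filled-in value therefore plays no role in (1).

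We say that $\pi$ has *order $r$* if every set of $r$ coordinates has positive probability and no larger set does. Let $V$ be the span of the real functions that depend on at most $r$ coordinates. For such $\pi$, the equation in (1) says that $p-p^*$ is orthogonal to $V$. Hence $T$ has rank

$$D=\dim V=\sum_{j\le r}\binom nj(q-1)^j .$$

Put $H(u)=-u\ln u-(1-u)\ln(1-u)+u\ln(q-1)$. If $r=\lfloor\rho n\rfloor$ and $\rho<1-1/q$, then $D=e^{nH(\rho)+o(n)}$, which is an exponentially small fraction of $N$.

The support $S$ is a uniformly random $s$-subset of $\mathcal I$, unknown to the learner. The competitors $p$ in (1) need not be sparse. We write "whp" for "with probability tending to one".

## 3 Theoretical results

We consider two questions: i) For which $s$ does (1) have a unique solution? ii) How many incomplete samples does it take to find that solution?

**Theorem 1.** *Fix $0<\rho<1-1/q$ and $\varepsilon>0$, and let $\pi$ have order $\lfloor\rho n\rfloor$. Set*

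$$s_*=\frac{D}{2\ln(N/D)} .$$

*(a) If $s\le(1-\varepsilon)s_*$, then whp every distribution $p^*$ supported in $S$ is the only solution of (1).*

*(b) If $s\ge(1+\varepsilon)s_*$, then whp, for every $p^*$ with support $S$, system (1) has infinitely many solutions that are positive on all of $\mathcal I$.*

Below the threshold the marginals determine everything. Above it they do not exclude a single string. The proof is in Appendices A–C.

For (a) we construct a function in $V$ that attains its maximum exactly on $S$. The usual choice is a least-squares interpolant (Fuchs, 2004). A union bound over its values stops at $D/(2\ln N)$, which falls short of $s_*$ by a factor that diverges as $\rho\to1-1/q$. We instead let the interpolant violate exponentially many constraints and then repair all of them at once. For (b) we move probability mass onto the upper tail of a related random field. Both parts rest on one concentration lemma for nonlinear functions of that field.

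The same threshold holds for data missing at random (MAR), a case that Li et al. leave open.

**Corollary 1.** *Suppose that the masks are recorded and follow an unknown MAR mechanism $\pi(m\mid x_m)$ that has order $\lfloor\rho n\rfloor$ for every $x$. In the setting of Theorem 1(a), whp the observed law determines $p^*$ among all distributions and all MAR mechanisms. In the setting of Theorem 1(b), whp it does not.*

For the second question, fix $0<h<\ln q$ and let $\gamma\in(0,1-1/q)$ solve $H(\gamma)=h$. For $\gamma\le u\le1$ define

$$R(u)=\max_{\gamma\le v\le u}uH(v/u),\qquad \mathcal E(u)=\max\{h,\;2h-R(u)\}.$$

We treat two mask distributions.

- *Fixed size.* The mask is a uniform $\lfloor\rho n\rfloor$-subset, with $\gamma<\rho<1$. Put $\mathcal E_*=\mathcal E(\rho)$.
- *Dropout.* Each coordinate is observed independently with probability $\rho\in(0,1)$. Put $\mathcal E_*=\min_{\gamma\le u\le1}\{\mathcal E(u)+\mathrm{KL}(u\|\rho)\}$, where KL is the binary relative entropy.

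**Theorem 2.** *Let $s=\lceil e^{hn}\rceil$ and let $p^*$ be uniform on $S$. We observe $M$ independent pairs $(m,x_m)$ under one of the two mask distributions above. Fix $\varepsilon>0$.*

*(a) If $M\ge e^{(\mathcal E_*+\varepsilon)n}$, some estimator recovers $S$ exactly whp.*

*(b) If $M\le e^{(\mathcal E_*-\varepsilon)n}$, every estimator $\hat p$ has $\mathbb E\,\mathrm{TV}(\hat p,p^*)\to1$.*

The proof is in Appendix D. For masks of fixed size the exponent has three phases:

$$\mathcal E_*=\begin{cases}h,& h\le\rho\ln q,\\ 2h-\rho\ln q,& \rho\ln q\le h\le H((1-1/q)\rho),\\ 2h-\rho H(\gamma/\rho),&\text{otherwise.}\end{cases}$$

In the first phase, missing data cost nothing at the exponential scale. In all three, $\mathcal E_*\le2h$.

## 4 Missing data imputation

Suppose that $S$ is known, $p^*$ is uniform on $S$, and $r$ coordinates are observed. An imputer has only $q^r$ possible inputs for each mask, so it returns the true string with probability at most $q^r/s$. Conversely, another point of the random support matches the observation with probability at most $s/q^r$. Correct completion therefore has its threshold at $q^r$.

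The table lists the three thresholds in bits per coordinate, that is, as limits of $n^{-1}\log_2 s$.

| Alphabet size | Missing rate | All supports | Correct completion | Random support (Theorem 1) |
|---|---|---|---|---|
| 2 | 90% | 0.10 | 0.10 | 0.47 |
| 2 | 80% | 0.20 | 0.20 | 0.72 |
| 256 | 90% | 0.10 | 0.80 | 1.27 |
| 256 | 80% | 0.20 | 1.60 | 2.32 |

Between the last two columns, a typical training example has exponentially many equally likely completions. The data distribution can still be learned exactly, and with it every conditional distribution of the missing entries. This supports the choice of Li et al. to evaluate imputations by their distribution rather than by their distance from the ground truth.

## 5 Discussion and future work

Non-negativity alone identifies a randomly supported distribution far beyond the point where individual examples become ambiguous. Our model is idealized, since images have structured supports. Observation through square windows also lacks the symmetry used in our proofs.

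Theorem 1 does not cover $\rho\ge1-1/q$. Theorem 2 determines exponents only, and its estimator runs in time exponential in $n$, which is polynomial in $s$. Neither theorem concerns the dynamics of adversarial training.

## Appendix A. Preliminaries for Theorem 1

A quantity is *negligible* if it is $O(e^{-cn})$ for some $c>0$. We write $a\lesssim b$ for $a\le e^{o(n)}b$. Constants may depend on all fixed parameters, and estimates are uniform over the points of $\mathcal I$. Vectors and tensors carry the Euclidean norm $|\cdot|$. For $a\in\mathcal I$, $|a|$ is the Hamming weight. Put $L=\ln(N/D)=\Theta(n)$.

Besides the inequalities of Hoeffding, Bernstein and Harris, we use three standard tools.

**(T1)** (Tropp, 2012.) Let independent positive semidefinite $d\times d$ matrices have norms at most $B$, and let their sum have a mean of norm at most $u_0$. For $u\ge u_0$, the norm of the sum exceeds $u$ with probability at most $d(eu_0/u)^{u/B}$.

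**(T2)** (Pisier, 1986.) If $Y$ is a Euclidean-valued Lipschitz function of a standard Gaussian vector and $P\ge2$, then $\mathbb E|Y-\mathbb EY|^P\le C_P\,\mathbb E|\nabla Y|^P$.

**(T3)** Let $Y$ be a function of independent Bernoulli$(p_0)$ variables, and let $\Delta_z$ be its difference in variable $z$. For $P\ge2$,

$$\mathbb E|Y-\mathbb EY|^P\le C_P\,\mathbb E\Big[\Big(p_0\sum_z|\Delta_z|^2\Big)^{P/2}+p_0\sum_z|\Delta_z|^P\Big].$$

This is the martingale Rosenthal inequality combined with the dual Doob inequality (Burkholder, 1973).

### A.1 Kernels

Let $\chi_a(x)=e^{2\pi i\,a\cdot x/q}$. The space $V$ consists of the real functions with frequencies $|a|\le r$. We use the norm $\|f\|^2=(D/N)\sum_x|f(x)|^2$ and put

$$K=D^{-1}\sum_{|a|\le r}\chi_a,\qquad K_x=K(\cdot-x).$$

Then $\|K_x\|=1$, and the orthogonal projection onto $V$ is $\Pi f(x)=\langle f,K_x\rangle$. Let $d(z)=|z|$ if $q\ge3$, and $d(z)=\min(|z|,n-|z|)$ if $q=2$.

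**Lemma 1.** *For each $c>0$ there is $\theta<1$ such that, for $cn\le j\le(1-c)n$, the average of $\chi_a(z)$ over $|a|=j$ has modulus at most $\theta^{d(z)}$.*

*Proof.* The average equals $\mathbb E(-1/(q-1))^{|A\cap\operatorname{supp}z|}$, where $A$ is a uniform $j$-set. Let $l=\lceil c\,d(z)/4\rceil$.

If $q\ge3$, expose $l$ coordinates of $\operatorname{supp}z$ in turn. Each belongs to $A$ with conditional probability at least $c/2$, which gives the bound $(1-c/4)^l$.

If $q=2$, form $l$ disjoint pairs, each with one coordinate inside $\operatorname{supp}z$ and one outside. Swapping the first pair that $A$ splits is a sign-reversing involution. The modulus is therefore at most the probability that no pair is split, which is at most $(1-c^2/2)^l$. ∎

For $J\subset[n]$ of bounded size, let $v_J(z)$ be $\mathbf 1\{z_J=0\}$ times the average of $\chi_a(z)$ over those $a$ that vanish on $J$ and have $|a|\le r-|J|$. Thus $v_\emptyset=K$, $v_J\in V$ and $v_J(0)=1$. The Fourier coefficients of $v_J$ are at most $C/D$. The levels below $r/2$ have negligible weight, so Lemma 1 gives

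$$|v_J(z)|\le C\theta^{d(z)}+\text{negligible},\qquad |v_J(z)|\le\theta_0<1\quad(z\ne0), \tag{2}$$

where $\theta_0$ depends only on $q$ and $\rho$. The second bound needs one more case, when $q=2$ and $z$ equals one everywhere off $J$. There the top two levels have opposite signs, and each has weight bounded below.

Fix a small $\delta>0$. Let $\mathcal B=\{z:d(z)\le\delta n\}$ and $b=|\mathcal B|\le2e^{nH(\delta)}$. We always take $b^2\le e^{L/4}$. For a kernel centered at $x$, the superscript "far" means that it is set to zero on $x+\mathcal B$. By (2), $v_J^{\rm far}$ is negligible.

### A.2 Two-stage sampling

Let $X$ contain each point of $\mathcal I$ independently with probability $p_0$. Put $t=p_0N/D$, and assume that $1/(Cn)\le t\le n^2$. Define vectors in $\mathbb R^X$ by

$$a_y=(K^{\rm far}(y-x))_{x\in X},\qquad a_y^\circ=(K(y-x))_{x\in X}.$$

Whp the following two estimates hold:

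$$\sum_{x\in X}f(x)^2\lesssim\|f\|^2\ \ (f\in V),\qquad \langle a_y,a_{y'}\rangle=tK(y-y')+\text{negligible}. \tag{3}$$

The first is (T1) applied to $\sum_{x\in X}K_x\otimes K_x$, whose mean is $tI$. The second follows from Bernstein's inequality. Its terms and its variance are negligible, and its mean is within $2p_0b$ of $tK(y-y')$.

Say that positive weights $(\beta_y)$ have *level $\Gamma$* if $\sum_y\beta_yf(y)^2\le\Gamma\|f\|^2$ for all $f\in V$. Taking $f=K_y$ shows that then $\beta_y\le\Gamma$. For such weights, any reals $c_y$ and fixed $j\ge1$,

$$\Big|\sum_yc_ya_y^{\otimes j}\Big|^2\lesssim\big(\Gamma+b^2\max_y\beta_y\big)\sum_y\frac{c_y^2}{\beta_y}. \tag{4}$$

Indeed, the left side is at most $\max_y|a_y|^{2j-2}\,\|\sum_y\beta_ya_ya_y^\top\|\sum_yc_y^2/\beta_y$. For a unit vector $e\in\mathbb R^X$, the function $\sum_xe_xK_x$ has norm $\lesssim1$, by (3) and duality. It differs from $y\mapsto\langle a_y,e\rangle$ by a function whose sum of squares is at most $b^2$, by Young's inequality. This proves (4), and the same bound holds for $a^\circ_y$.

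Next attach independent weights $\xi_x\in[0,1]$ to the points of $X$, with

$$\Pr(\xi_x=1)=\alpha,\qquad\Pr(\xi_x>0)=(1+\eta)\alpha .$$

Here $\eta>0$ is a small constant and $\alpha\ge n^{-C}$. We realize $\xi_x$ as a linear ramp function of a standard Gaussian variable, with Lipschitz constant $\lesssim1$. Put

$$\mu=\mathbb E\xi_x,\qquad\zeta_x=\xi_x-\mu,\qquad F(y)=\langle a_y,\zeta\rangle,\qquad\sigma^2=t\operatorname{Var}\xi_x .$$

In both applications $\sigma^2=\Theta(1/n)$. Probabilities and expectations involving $F$ are conditional on an $X$ that satisfies (3).

Let the numbers $\tau_y$ lie in a fixed compact subset of $(0,\infty)$, and put $\beta_y=e^{-\tau_y^2/2\sigma^2}$. For boundedly many points $y_i$ with $K(y_i-y_{i'})$ negligible whenever $i\ne i'$,

$$\Pr\big(|F(y_i)|\ge\tau_{y_i}\text{ for all }i\big)\le C\prod_i\beta_{y_i}. \tag{5}$$

To see this, apply Bernstein's inequality to each sum $\sum_i\pm\tau_{y_i}F(y_i)$. Its increments are negligible, and its variance is $\sigma^2\sum_i\tau_{y_i}^2$ up to a negligible error.

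**Lemma 2.** *Let the $\psi_y$ be smooth functions that vanish on $[-\tau_y,\tau_y]$, with $\sup|\psi_y^{(j)}|\lesssim1$ for each fixed $j\ge0$. For coefficients $w$ and $\ell$ determined by $X$, let*

$$Z=\sum_yw_y\big(\psi_y(F(y))-\mathbb E\psi_y(F(y))\big)+\langle\ell,\zeta\rangle .$$

*Suppose that there is $c>0$ such that $\max_y|w_y|$, $\sum_y\beta_yw_y^2$ and, for each fixed $j\ge1$, $|\mathbb E\nabla_\xi^jZ|$ are all $\lesssim e^{-cn}$. Then $\Pr(|Z|>e^{-cn/8})\le N^{-2}$ for large $n$.*

*Proof.* Iterating (T2), as in Adamczak and Wolff (2015), gives for fixed $l$ and $j_0$

$$\|Z\|_{L^{2l}}\lesssim\sum_{1\le j<j_0}|\mathbb E\nabla^jZ|+\big\||\nabla^{j_0}Z|\big\|_{L^{2l}}.$$

Choose $\delta'>0$ such that $\mathcal B'=\{d\le\delta'n\}$ has size $b'\le e^{cn/8}$. By (2) and (3), we can fix $j_0\ge2$ with $|\langle a_y,a_{y'}\rangle|^{j_0}\le N^{-2}e^{-cn}$ whenever $y-y'\notin\mathcal B'$. Expanding the square gives

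$$|\nabla^{j_0}Z|^2\lesssim e^{-cn}+b'Y,\qquad Y=\sum_yw_y^2\,\mathbf 1\{|F(y)|\ge\tau_y\}.$$

Expand $\mathbb EY^l$ over tuples $(y_1,\dots,y_l)$. In each tuple, apply (5) to those $y_i$ that lie outside $y_{i'}+\mathcal B'$ for all $i'<i$. Summing over $y_l,\dots,y_1$ in turn yields

$$\mathbb EY^l\le C\Big(\sum_y\beta_yw_y^2+l\,b'\max_yw_y^2\Big)^l .$$

Thus $\|Z\|_{L^{2l}}\lesssim e^{-cn/4}$ for every fixed $l$. Markov's inequality with $l$ large finishes the proof. ∎

The conclusions of Theorem 1(a) and 1(b) pass to subsets and supersets of $S$, respectively. It therefore suffices to treat, for every small $\varepsilon$, sets $S$ that contain each point independently and have expected size $s=(1\mp\varepsilon)s_*$.

## Appendix B. Proof of Theorem 1(b)

Take $s=(1+\varepsilon)s_*$, $t=n^2$ and $\alpha=s/((1+\eta)tD)$. Then $S=\{x\in X:\xi_x>0\}$ has the required law. Put

$$\tau=1+\eta,\qquad\lambda=\frac1{\mu t},\qquad\beta=e^{-\tau^2/2\sigma^2}.$$

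We have $\lambda\sigma^2\le1$ and $\sigma^2\ge(1-o(1))s/((1+\eta)D)$. Choose $\eta$ with $(1+\eta)^3<1+\varepsilon$. Then $D/(N\beta)$ is negligible.

**The target.** Let $\nu=(\lambda N/D)\,\xi\mathbf 1_X$, a non-negative function supported on $S$. The sum $t^{-1}\sum_{x'\in X}K(x-x')$ has mean one, and its terms and variance are at most $1/t$. By Bernstein's inequality, whp

$$\Pi\nu(x)=1+\lambda\langle a_x^\circ,\zeta\rangle+o(1)\quad\text{for all }x. \tag{6}$$

We will find a strictly positive function with the same projection.

**The candidate.** Let $\psi$ rise smoothly from $0$ to $1$ on $[\tau,\tau+1/n]$. Let $G\sim N(0,\sigma^2)$ and $A=\lambda/\mathbb E\psi'(G)$. Gaussian integration by parts gives $\mathbb E\psi'(G)\ge\tau\,\mathbb E\psi(G)/\sigma^2$, so $A\,\mathbb E\psi(G)\le1/\tau$. Since $\mathbb E\psi(G)\gtrsim\beta$, it follows that $A\beta\lesssim1$.

For each fixed $j\ge0$, put $c_j=A\,\mathbb E\psi^{(j)}(G)$. Then $c_1=\lambda$, $|c_j|\lesssim1$, and

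$$A\,\mathbb E\psi^{(j)}(F(y))=c_j+\text{negligible}, \tag{7}$$

at an exponential rate independent of $j$.

To prove (7), use Lindeberg's method and replace the $\zeta_x$ one at a time by Gaussians of the same variance. By the exponential moment bound behind (5), each hybrid sum exceeds $\tau-1/n$ with probability $\lesssim\beta$. A single Gaussian step exceeds $1/n$ with doubly exponentially small probability. The third-order errors therefore add up to $\lesssim A\beta\sum_{x\in X}|K^{\rm far}(y-x)|^3$, which is negligible. Finally, the Gaussian expectation has derivative $\lesssim A\beta$ with respect to the variance, and the variance differs negligibly from $\sigma^2$.

Define

$$\varrho(y)=1+A\big(\psi(F(y))-\mathbb E\psi(F(y))\big)\ \ge\ 1-1/\tau-o(1).$$

**Its projection.** Fix $x$. We apply Lemma 2 to $Z=\Pi\varrho(x)-1-\lambda\langle a_x^\circ,\zeta\rangle$, for which $w_y=(AD/N)K(x-y)$. Both $\max_y|w_y|$ and $\beta\sum_yw_y^2$ are $\lesssim D/(N\beta)$, hence negligible. Moreover,

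$$\mathbb E\nabla^jZ=\frac DN\sum_yK(x-y)\,A\,\mathbb E\psi^{(j)}(F(y))\,a_y^{\otimes j}-\lambda a_x^\circ\,\mathbf 1\{j=1\}.$$

Use (4) with the constant weights $D/N$, which have level one. By (7), we may replace $A\,\mathbb E\psi^{(j)}(F(y))$ by $c_j$ at negligible cost. We may also replace $a_y$ by $a_y^\circ$. The two differ only on $X+\mathcal B$, and (3) gives $\|K_x\mathbf 1_{X+\mathcal B}\|^2\lesssim bD/N$.

For $j=1$ the resulting expression is zero, because $K$ is a reproducing kernel. For $j\ge2$, note that $a_y^\circ$ is the image of $K_y$ under restriction to $X$, a map of norm $\lesssim1$. The squared norm of the expression is therefore

$$\lesssim\frac{D^2}{N^2}\sum_{y,y'}K(x-y)K(x-y')K(y-y')^j=\frac DN\sum_zK(z)^{j+1}\le\frac{bD}N+\max|K^{\rm far}| .$$

This is negligible, so Lemma 2 applies.

A union bound over $x$, together with (6), shows that whp $\Pi\nu-\Pi\varrho=o(1)$ uniformly. Thus $\varrho'=\varrho+\Pi\nu-\Pi\varrho$ is strictly positive, and $\varrho'-\nu$ is orthogonal to $V$. If $p^*$ has support $S$, then $p^*+c(\varrho'-\nu)$ is a strictly positive solution of (1) for all small $c>0$. Since $D<N$, there are infinitely many such solutions. ∎

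## Appendix C. Proof of Theorem 1(a)

Take $s=(1-\varepsilon)s_*$, $\alpha=\eta$ and $p_0=s/(\eta N)$. Then $S=\{x\in X:\xi_x=1\}$ has the required law, $t=\Theta(1/n)$, and $\sigma^2\le(1+\eta)s/D$. Choose $\eta<1/5$ so small that

$$(1-4\eta)^2>(1+\eta)(1-\varepsilon),\qquad\theta_0(1+\eta)+\eta\le1-4\eta . \tag{8}$$

The radius $\delta$ is chosen afterwards. We construct $f\in V$ with $f=\zeta$ on $X$ and $f<1-\mu$ off $X$.

### C.1 Interpolation

Call $x$ and $y$ adjacent if $x-y\in\mathcal B+\mathcal B$. A point lies in $O(b^{2(l-1)})$ connected sets of size $l$, and $p_0b^2\le e^{-L/2}$. Hence whp every component of $X$ has at most $k$ points, for a constant $k=k(q,\rho)$.

For each connected set $Q$ with $|Q|\le k$, fix a set $J(Q)$ of at most $|Q|-1$ coordinates on which the points of $Q$ are pairwise distinct. Isolating points by a few coordinates is an idea of Wigderson and Yehudayoff (2012).

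If $x$ lies in the component $Q$, put $v_x=v_{J(Q)}(\cdot-x)$. The functions $v_x$ of one component have disjoint supports. Consequently

$$(v_x(y))_{y,x\in X}=I+W,\qquad W_{yx}=v_x^{\rm far}(y).$$

Put $\tilde a_y=(v_x^{\rm far}(y))_{x\in X}$ for $y\in\mathcal I$.

**Lemma 3.** *Whp, $\max_y|\tilde a_y-a_y|$ is negligible, $\|W\|=o(1)$, and the Gram matrix of $(K_x)_{x\in X}$ is at least $cI$ for a constant $c>0$.*

*Proof.* Let a random family $\mathcal Q$ contain each connected set $Q$ independently, with odds $(p_0/(1-p_0))^{|Q|}$. Condition on the decreasing event that its members are pairwise disjoint and non-adjacent. The result has the law of the family of components of $X$.

By Harris's inequality, it suffices to prove the first two claims for the unconditioned family, restricted to $|Q|\le k$. Indices are now pairs $(Q,x)$ with $x\in Q\in\mathcal Q$, and $W$ vanishes within each $Q$.

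For a given $x$, the expected number of such pairs is at most $2p_0$. Non-singletons contribute only $O(p_0^2b^2)$, and there are polynomially many sets $J$. Thus $|\tilde a_y-a_y|^2$ is a sum of independent negligible terms with negligible mean. This gives the first claim.

For the second we decouple, following Bourgain and Tzafriri (1987). Averaging over random two-colorings of the connected sets gives $\mathbb E\|W\|\le4\,\mathbb E\|W'\|$, where the rows of $W'$ come from an independent copy of $\mathcal Q$. By (T1), with probability $1-e^{-\omega(n)}$ the columns have three properties:

- $\max_y|\tilde a_y|^2\le Ct$. Here the terms are negligible and the mean is $O(t)$.
- $\|\sum v_x\otimes v_x\|\le n/\sqrt{\ln n}$. Here the terms are bounded and the mean has norm $O(t)$.
- Each translate of $\mathcal B$ contains at most $n^2$ column indices.

For every unit vector $e$, these give

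$$p_0\sum_y\langle\tilde a_y,e\rangle^2\le2t\,\Big\|\sum e_xv_x\Big\|^2+2p_0bn^2=O(1/\sqrt{\ln n}).$$

Given the columns, $W'^\top W'$ is a sum of independent positive semidefinite terms of norm $O(1/n)$. Its mean has norm $O(1/\sqrt{\ln n})$, and its dimension is $e^{O(n)}$. By (T1), its norm exceeds any fixed $u>0$ with probability $e^{-\omega(n)}$. Since $\|W'\|\le e^{O(n)}$ always, $\mathbb E\|W\|\to0$.

The same argument with $K_x$ in place of $v_x$ shows that the part of the Gram matrix between different components has norm $o(1)$. Within a component, $\langle v_x,K_y\rangle=\mathbf 1\{x=y\}$ and $\|v_x\|\le C$. This bounds each diagonal block from below. ∎

### C.2 Repair functions

**Lemma 4.** *Whp there is, for each $y\notin X$, a function $\kappa_y=\nu_y+e_y\in V$ that vanishes on $X$ and has these properties.*

1. *$0\le\nu_y\le\mathbf 1_{y+\mathcal B}$ and $\nu_y(y)=1$.*
2. *$\max_x|e_y(x)|$ is negligible.*
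3. *For all weights $\beta$ of level $\Gamma$ and all $x$, $\ \sum_{y\notin X}\beta_ye_y(x)^2\lesssim\Gamma(b+e^{C_1\delta n})$, where $C_1=C_1(q,\rho)$.*

*Proof.* **Low-frequency peaks.** Put $u=\rho-2\delta$ and $\theta_1=1-uq/(q-1)\in(0,1)$. For $|J|\le k$,

$$\mathbf 1\{z_J=0\}\,\theta_1^{|z|}=\mathbb E\chi_a(z).$$

Here the coordinates of $a$ are independent. On $J$ they are uniform. Off $J$ they are nonzero with probability $u$, and then uniform among the nonzero values.

Let $\phi_J$ be the part of this expectation where $\big||a|-un\big|\le\delta n$. Its frequencies have weight at most $(\rho-\delta)n$, and its coefficients are at most $e^{O(\delta)n}/D$. Put

$$\nu_J(z)=\mathbf 1\{z_J=0\}\,\theta_1^{|z|}\,\mathbf 1_{\mathcal B}(z),\qquad g_J=\phi_J-\nu_J .$$

By Hoeffding's inequality, $g_J$ is uniformly negligible.

**High-frequency interpolation.** Let $V'\subset V$ be the subspace with frequencies of weight above $(\rho-\delta)n$. Let $u_x$ be the projection of $K_x$ onto $V'$, written in a real orthonormal basis. Then $|u_x|\le1$ and $p_0\sum_{x\in\mathcal I}u_xu_x^\top=tI$.

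The vectors $K_x-u_x$ have negligible norm, so by (T1) their Gram matrix on $X$ has norm $O(t)$ whp. By Lemma 3, the Gram matrix $G'$ of $(u_x)_{x\in X}$ is then at least $2\lambda_0I$, for a constant $\lambda_0>0$. Let $\mathsf Pg$ be the least-norm function in $V'$ that agrees with $g$ on $X$.

*Claim. Whp, $\mathsf Pg$ is uniformly negligible for every translate $g$ of every $g_J$.*

Fix a small $\iota>0$, and let $\lambda$ lie on the arc $|\lambda|=\lambda_0$, $|\arg\lambda|\le(1-\iota)\pi$. Define

$$\mathsf R=\Big(\sum_{x\in X}u_xu_x^\top+\lambda I\Big)^{-1},\qquad\mathsf P_\lambda g(y)=u_y^\top\mathsf R\sum_{x\in X}g(x)u_x .$$

For every possible $X$ we have $\|\mathsf R\|\le C$. In the proof of the claim, expectations are over $X$.

By the Sherman–Morrison formula, switching the membership of $z$ in $X$ changes $\mathsf P_\lambda g(y)$ by at most

$$C\,|(g-\mathsf P_\lambda g)(z)|\;|u_y^\top\mathsf Ru_z| .$$

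The matrix $(p_0|u_y^\top\mathsf Ru_z|^2)_{y,z}$ has row and column sums $O(t)$. Apply (T3), sum over $y$, and use Jensen's inequality. For each fixed $P\ge2$ this gives

$$\mathbb E\sum_y|\mathsf P_\lambda g-\mathbb E\mathsf P_\lambda g|^P(y)\le Ct\;\mathbb E\sum_z|g-\mathsf P_\lambda g|^P(z). \tag{9}$$

The operator $\mathbb E\mathsf P_\lambda$ commutes with translations, so it is a Fourier multiplier. The multiplier vanishes outside the frequencies of $V'$. It is bounded, because $\|\mathsf P_\lambda\chi_a\|\le C\sqrt{|X|}$ and $\|\chi_a\|=\sqrt D$. It annihilates $\phi_J$, and the Fourier coefficients of $\nu_J$ are at most $b/N$. Hence $|\mathbb E\mathsf P_\lambda g|\le CDb/N$.

Since $t\to0$, the term $\mathsf P_\lambda g$ on the right of (9) can be absorbed into the left. We obtain

$$N^{-1}\,\mathbb E\sum_y|\mathsf P_\lambda g(y)|^P\le Ce^{-c_2Pn},$$

with $c_2>0$ independent of $P$ and $\iota$. Take $P$ large and apply Markov's inequality. Whp, the mean of $|\mathsf P_\lambda g(y)|$ over the arc is at most $e^{-c_2n/2}$, simultaneously for all $y$ and $g$.

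When $G'\ge2\lambda_0I$, the identity

$$\mathsf P_\lambda g(y)=(u_y^\top u_x)_{x\in X}\,(G'+\lambda I)^{-1}g|_X$$

extends this function analytically to $|\lambda|\le\lambda_0$. There it is bounded by $CN$, and its value at zero is $\mathsf Pg(y)$. Subharmonicity of the logarithm of its modulus gives

$$|\mathsf Pg(y)|\le e^{-(1-\iota)c_2n/2}(CN)^\iota .$$

This is negligible for small $\iota$, which proves the claim.

**Assembly.** The set $X\cap(y+\mathcal B)$ lies in one component. Choose $J=J(y)$ with $|J|\le k$ so that each point of this set differs from $y$ on $J$. Let $\nu_y$ and $g_y$ be the translates of $\nu_J$ and $g_J$ by $y$, and put $e_y=g_y-\mathsf Pg_y$. Both $\nu_y$ and $e_y$ vanish on $X$, and their sum is $\phi_J(\cdot-y)-\mathsf Pg_y\in V$. Properties 1 and 2 follow.

For property 3, write $\mathsf Pg(x)=\sum_{x'\in X}\ell_{x'}g(x')$, where $|\ell|\le C$. Then

$$e_y(x)=-\nu_y(x)+\Big[\phi_J(x-y)-\sum_{x'}\ell_{x'}\phi_J(x'-y)\Big].$$

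The first term contributes $O(b\Gamma)$. For fixed $J$, the bracket is a function of $y$ in $V$. It is obtained from $K_x-\sum\ell_{x'}K_{x'}$ by a multiplier of size $e^{O(\delta)n}$, so by (3) its norm is $\lesssim e^{O(\delta)n}$. Summing over the polynomially many $J$ completes the proof. ∎

### C.3 The certificate

Put $c=(I+W)^{-1}\zeta$ and $f_0=\sum_{x\in X}c_xv_x$, so that $f_0=\zeta$ on $X$. By Lemma 3, the difference $\langle\tilde a_y,c\rangle-F(y)$ is a linear form in $\zeta$ whose coefficient vector has norm $o(n^{-1/2})$.

Hoeffding's inequality and a union bound show that whp this difference is $o(1)$ for all $y$, and also that $\max|F|\le C$. Since $c_x=\zeta_x-\langle\tilde a_x,c\rangle$, we get

$$f_0(y)=\big(\zeta_x-F(x)\big)v_x(y)+F(y)+o(1). \tag{10}$$

Here $x$ is the unique point of $X\cap(y+\mathcal B)$ with $v_x(y)\ne0$, and the first term is absent if there is none. In particular, $|f_0|\le C_0$ for a constant $C_0$.

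Let $\mathcal B_0=\{d\le\ln n\}$, so that $|\mathcal B_0|\lesssim1$. Put $\tau_z=\eta$ on $X+\mathcal B_0$, and $\tau_z=1-4\eta$ elsewhere. By (8) there is $c_0>0$, independent of $\delta$, such that

$$\beta_z\le e^{-c_0n}\big(D/N+\mathbf 1_{X+\mathcal B_0}(z)\big).$$

Apply (3) to translates of $f\in V$. It shows that both $\beta$ and the weights $\beta'_y=\sum_{z\in y+\mathcal B_0}\beta_z$ have level $\lesssim e^{-c_0n}$. Now fix $\delta$ so small that $b^2+e^{C_1\delta n}\le e^{c_0n/2}$.

Let $\psi_z$ be smooth and even, rising from $0$ to $1$ on $[\tau_z,\tau_z+1/n]$. Call $x\notin X$ *safe* if $\psi_z(F(z))<1$ for all $z\in x+\mathcal B_0$.

At a safe point, $f_0\le1-4\eta+o(1)$. Indeed, if the point of $X$ that appears in (10) is within $\mathcal B_0$ of it, then both values of $F$ in (10) are at most $\eta+1/n$ in modulus, and (2) and (8) apply. Otherwise the first term of (10) is $o(1)$, by (2).

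Define

$$f=f_0-C_0\sum_z\big(\psi_z(F(z))-\mathbb E\psi_z(F(z))\big)\sum_{y\in(z+\mathcal B_0)\setminus X}\kappa_y .$$

Then $f\in V$ and $f=\zeta$ on $X$. At a point $x\notin X$, the difference $f-f_0$ has three parts.

- The terms $-C_0\psi_z\nu_y(x)$ are non-positive. Their sum is at most $-C_0$ if $x$ is not safe.
- The terms $C_0\,\mathbb E\psi_z\,\nu_y(x)$ add up to $\lesssim be^{-c_0n}$, which is negligible.
- The rest is $-C_0Z$, where $Z$ is as in Lemma 2, with $\ell=0$ and $w_z=\sum_{y\in(z+\mathcal B_0)\setminus X}e_y(x)$.

We check the hypotheses of Lemma 2. By Lemma 4, $\max_z|w_z|$ is negligible and

$$\sum_z\beta_zw_z^2\lesssim\sum_{y\notin X}\beta'_ye_y(x)^2\lesssim e^{-c_0n/2}.$$

By (5), $|\mathbb E\psi_z^{(j)}(F(z))|\lesssim\beta_z$. Hence (4) gives $|\mathbb E\nabla^jZ|^2\lesssim\sum_z\beta_zw_z^2$. Lemma 2 and a union bound now show that whp $Z=o(1)$ at every $x$.

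It follows that $f\le1-4\eta+o(1)<1-\mu$ off $X$. So $f$ attains its maximum $1-\mu$ exactly on $S$. Any solution $p$ of (1) satisfies $\sum_xp(x)f(x)=1-\mu$, and is therefore supported in $S$. By Lemma 3 the functions $(K_x)_{x\in S}$ are linearly independent, so $p=p^*$. ∎

## Appendix D. Proof of Theorem 2

We use Hoeffding's comparison theorem, by which exponential moment bounds for independent sampling also hold without replacement.

**Upper bound.** By continuity we can choose $u$ and $v$ with $\gamma<v<\min(u,1-1/q)$ and the following property, taking $u=\rho$ for masks of fixed size. Put $r=\lfloor un\rfloor$, $j=\lfloor vn\rfloor$ and $B=\binom rj(q-1)^j$. Then whp the number $M'$ of samples with $|m|=r$ is at least $e^{cn}\max(s,s^2/B)$, for some $c>0$. We discard the other samples.

Choose $\delta$ so that $sb/N$ is negligible. Whp every translate of $\mathcal B$ contains at most $k$ points of $S$, for a constant $k$.

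Let $K^A$ be the average of $\chi_a$ over the $a$ of weight $j$ supported in $A$. For $|J|\le2k$, let $T_J(x)$ be the average of

$$\mathbf 1\{y_J=x_J\}\,K^{m\setminus J}(x-y)$$

over the samples $(m,y_m)$ with $m\supseteq J$. Whp these samples form a constant fraction of the $M'$, for every $J$. Given $S$,

$$s\,\mathbb ET_J(x)=\sum_{y\in S}\varphi_J(x-y),\qquad\varphi_J(z)=\mathbf 1\{z_J=0\}K^{[n]\setminus J}(z).$$

The function $\mathbb E_m(K^{m\setminus J})^2$ takes values in $[0,1]$ and has mean $\lesssim1/B$ on $\mathcal I$. A Chernoff bound over $S$ shows that whp, for all $x$ and $J$, each summand of $T_J(x)$ has second moment $\lesssim1/B+1/s$. The summands are bounded by one. Bernstein's inequality then gives $T_J(x)-\mathbb ET_J(x)=o(1/s)$ uniformly, whp.

Next consider $\sum_{y\in S}\varphi_J^{\rm far}(x-y)$. Its terms are negligible by Lemma 1. Its mean is at most $sb/N$ in modulus, because $\varphi_J$ has mean zero. Its variance bound is $\lesssim se^{-nH(v)}$, which is negligible. Whp this sum is therefore $o(1)$ uniformly.

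For each $x$, some set $J_x$ of at most $k$ coordinates separates $x$ from the other points of $S\cap(x+\mathcal B)$. Whenever $J\supseteq J_x$, we thus have $sT_J(x)=\mathbf 1_S(x)+o(1)$. Consequently

$$\max_{|J|\le k}\ \min_{|J'|\le k}\ sT_{J\cup J'}(x)=\mathbf 1_S(x)+o(1).$$

The lower bound comes from $J=J_x$ and the upper bound from $J'=J_x$. Thresholding at $1/2$ recovers $S$.

**Lower bound.** Fix a small $\eta>0$ and put $j=\lfloor(\gamma-\eta)n\rfloor$. Let $U$ be the list of the sums $\sum_{y\in S}\chi_a(y)$ with $|a|<j$. Its entropy is at most $e^{nH(\gamma-\eta)}q\ln(s+1)=o(s)$. The observations $Y_1,\dots,Y_M$ are independent given $S$, so

$$I(S;Y_1,\dots,Y_M)\le o(s)+M\,I(S;Y_1\mid U). \tag{11}$$

Condition on a mask $m$ of size $r=un$. Let $f$ be the density of the marginal $p_m^*$ with respect to the uniform law. Let $f_0$ be its part of degree below $j$, which is determined by $U$. Put $w=\max(f_0,1/2)$, and write $\operatorname{av}$ for the average over $\mathbb Z_q^m$. The relative entropy of $f$ with respect to the normalization of $w$ is at most

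$$\operatorname{av}\Big(f\ln\frac fw-f+w\Big)\le\operatorname{av}\frac{(f-w)^2}w\le\operatorname{av}\big(2(f-f_0)^2+\mathbf 1\{f<1/2\}\big).$$

Each nonconstant Fourier coefficient of $f$ has second moment at most $1/s$. With a Chernoff bound for the last term, the conditional information for this mask is at most

$$\frac2s\sum_{l\ge j}\binom rl(q-1)^l+e^{-s/(8q^r)}. \tag{12}$$

There are two cases.

- If $q^r\le s/n^2$, the last term of (12) is at most $e^{-n^2/8}$. The sum vanishes for $r<j$. Otherwise its exponent is at most $R(\max(u,\gamma))+o_\eta(1)$, where $o_\eta(1)\to0$ as $\eta\to0$.
- If $q^r>s/n^2$, we use the trivial bound $n\ln q$. Concavity gives $H((1-1/q)u)\ge u\ln q$, so $R(u)\ge h-o(1)$ and $\mathcal E(u)=h+o(1)$.

Under dropout, $\Pr(|m|=un)\le e^{-n\mathrm{KL}(u\|\rho)}$. For either mask distribution, averaging over $m$ therefore gives

$$I(S;Y_1\mid U)\lesssim e^{n(h-\mathcal E_*+o_\eta(1))}.$$

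For $\eta$ small enough, the right side of (11) is $o(s)$.

Finally, put $\psi=\min(s\hat p,1)$, so that $1-\mathrm{TV}(\hat p,p^*)=s^{-1}\sum_{x\in S}\psi(x)$. The mean of $\psi$ on $\mathcal I$ is at most $s/N$. If $S$ were independent of the observations, we would have $\ln\mathbb E\exp\sum_{x\in S}\psi(x)\le2s^2/N$. The Donsker–Varadhan inequality now gives

$$\mathbb E\sum_{x\in S}\psi(x)\le I(S;Y_1,\dots,Y_M)+2s^2/N=o(s).\qquad∎$$

## Appendix E. Proof of Corollary 1

We use the standard identification argument for MAR models (compare Gill et al., 1997). Suppose that $(p^*,\pi)$ and $(p,\pi')$ give the same observed law

$$O(m,y)=\pi(m\mid y)\,p^*_m(y)=\pi'(m\mid y)\,p_m(y).$$

On the support of $O$, let $w=\pi/\pi'$. Then $\mathbb E_Ow\le\sum_{m,y}\pi(m\mid y)p_m(y)=1$, and by symmetry $\mathbb E_O(1/w)\le1$. Since $w+1/w\ge2$, we have $w=1$ on the support of $O$.

For every set $m$ of $\lfloor\rho n\rfloor$ coordinates, $p_m$ therefore agrees with $p^*_m$ on the support of $p^*_m$, and hence everywhere. So $p$ solves (1), and Theorem 1(a) applies. Conversely, every solution of (1), paired with $\pi$, reproduces $O$. Theorem 1(b) then gives the second statement. ∎
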